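\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{assum}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\hMSE}{\widehat{\mathrm{MSE}}}
\newcommand{\toP}{\xrightarrow{\;\PP\;}}
\newcommand{\eop}{\hfill$\square$}

\title{A short proof of the asymptotic decomposition of the prediction
criterion for recurrent events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bouaziz (2023) introduced a censoring-weighted mean squared error for
predictions of the expected cumulative number of recurrent events. The main
result of that paper is that this criterion converges, uniformly in time, to an
imprecision term plus a non-negative term that is free of the model. We give a
short, self-contained proof which treats the settings with and without a
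terminal event together. A single inequality between vectors of residuals
replaces the original thirteen-term expansion, and the number of events only
needs a second moment. Three examples show that the convergence statement is
false if its hypotheses are read literally. We prove its full conclusion when
the estimators are consistent uniformly in time and the limiting prediction has
one-sided limits, and we show that none of these requirements can be omitted.
We also give conditions under which consistency at each fixed time is enough.
\end{abstract}

\section{Introduction}

When the same event can happen several times to a patient, a natural quantity
to predict is the mean number of occurrences up to a given date. Regression
models for this quantity can be found in~\cite{lin} and, when death may
interrupt the recurrences, in~\cite{ghosh}. For a single censored event, rival
predictions are usually compared through the Brier score of~\cite{graf}
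and~\cite{gerds}. Bouaziz~\cite{bouaziz} extended this score to recurrent
events. The main result of that paper has two parts. Its Proposition~1 splits
the theoretical criterion into an imprecision term and an inseparability term
$A(t)\geq0$. Its Proposition~2 states that the empirical criterion approaches
the theoretical one uniformly over the study period.

The only proof of this result that we know is the one in~\cite{bouaziz}. There,
the sign of $A(t)$ is found by introducing a residual process for each setting
and evaluating double integrals of the rate function. For the convergence, the
square is expanded and an intermediate criterion is built from the second
moment measure of the counting process and the joint law of the covariates at
two times. This leaves thirteen terms to control. The law of large numbers is
applied at a fixed time, so uniformity in time does not follow from that
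argument.

The aim of this paper is to show that none of these computations is needed.
The term $A(t)$ is the mean of a square, so its sign is evident. The empirical
criterion is the squared norm of a vector of residuals, so it suffices to check
that estimation moves this vector only slightly. A short compactness argument
then supplies the uniformity in time.

The tools are known. The weighted counting process and its unbiasedness appear
in~\cite[Section~2.2.1]{bgl} and in~\cite{bouaziz}, and the orthogonality
behind the decomposition is also the first step in~\cite{bouaziz}. The uniform
law of large numbers for paths with one-sided limits goes back to Ranga
Rao~\cite{rao}. We prove it in full by the usual bracketing method
(see~\cite[Section~19.2]{vdv}). Monotone estimators are handled by P\'olya's
classical grid argument.

Section~\ref{sec:crit} gives the notation and assumptions, and
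Section~\ref{sec:theo} states the results. The single-event case is considered
in Section~\ref{sec:brier}. The examples of Section~\ref{sec:ex} show why the
hypotheses printed in~\cite{bouaziz} must be corrected. Proofs are in the
Appendix, where Sections~\ref{pf:1} and~\ref{pf:2} contain the entire proof of
the main result.

\section{Prediction criterion and assumptions}\label{sec:crit}

\subsection{The criterion in a common framework}

Time runs over the study period $[0,\tau]$. Let $N^*$ be the counting process
of the recurrent events, with $N^*(0)=0$. It stays constant after the terminal
event $T^*$, and we set $T^*=\infty$ if there is no such event. With $C$ the
censoring time, the observed process is $N(t)=N^*(t\wedge C)$, so that
$dN(t)=I(C\geq t)\,dN^*(t)$.

Let $X$ be the path of the external covariates, and $\mathcal X_t$ the set of
possible values of $X(t)$. As in~\cite{bouaziz}, the events have a rate,
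meaning that the measure $\E[dN^*(t)\mid X]$ is absolutely continuous. Only
Proposition~\ref{p:3} uses this fact. The target of the prediction is
\[
\mu^*(t)=\E[N^*(t)\mid X(u):0\leq u\leq t].
\]
The conditional law of $C$ given $X$ is described by a function $G$, through
\[
\PP[C\leq t\mid X]=G(t\mid X(t)),\qquad
K(t):=\PP[C\geq t\mid X]=1-G(t-\mid X(t)).
\]
Let $\mathcal M$ be a class of bounded functions of $(t,x)$. For
$\mu\in\mathcal M$, the theoretical criterion is
\[
\MSE(t,\mu)=\E\big[(Z(t)-m(t))^2\big],\qquad
Z(t)=\int_0^t\frac{dN(u)}{K(u)},\quad m(t)=\mu(t\mid X(t)).
\]
Consider $n$ i.i.d.\ individuals, indexed by $i$, and estimators $\hat G$ and
$\hat\mu\in\mathcal M$. These may be computed from the same individuals or from
other data. With $\hat K_i(t)=1-\hat G(t-\mid X_i(t))$, the empirical criterion
is
\[
\hMSE(t,\hat\mu)=\frac1n\sum_{i=1}^n\big(\hat Z_i(t)-\hat m_i(t)\big)^2,\qquad
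\hat Z_i(t)=\int_0^t\frac{dN_i(u)}{\hat K_i(u)},\quad
\hat m_i(t)=\hat\mu(t\mid X_i(t)).
\]
We adopt the usual convention that processes are jointly measurable on a
complete probability space, so that their suprema are random variables.

\subsection{Assumptions with or without a terminal event}

\begin{assum}[independent censoring]\label{a:1}
The variables $T^*$ and $C$ are independent given $X$, and the following
conditional mean measures coincide:
\[
\E[dN^*(t)\mid T^*,C,X]=\E[dN^*(t)\mid T^*,X]=:d\Lambda(t).
\]
\end{assum}
This is the hypothesis of~\cite[Section~2.3]{bouaziz}, and for $T^*=\infty$ it
is that of~\cite[Section~2.2]{bouaziz}. We make explicit that conditioning on
an external covariate means conditioning on its path, as it does in the
definition of $G$ and in the Appendix of that paper.

\begin{assum}\label{a:2}
There is a constant $c>0$ such that $K(\tau)\geq c$ almost surely, and
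$\E[N(\tau)^2]<\infty$.
\end{assum}
This follows from either of Assumptions~2 and~3 in~\cite{bouaziz}. Those
require $N(\tau)$ to be bounded, which rules out Poisson counts.

\section{Theoretical results}\label{sec:theo}

We begin with the decomposition, which is Proposition~1 of~\cite{bouaziz}.

\begin{proposition}\label{p:1}
Under Assumptions~\ref{a:1} and~\ref{a:2}, for all $\mu\in\mathcal M$ and
$t\in[0,\tau]$,
\[
\MSE(t,\mu)=\E\big[(\mu^*(t)-\mu(t\mid X(t)))^2\big]+A(t),\qquad
A(t)=\E\big[(Z(t)-\mu^*(t))^2\big].
\]
In particular, $A(t)$ is non-negative and is the same for every $\mu$.
\end{proposition}

To state the convergence, we introduce the estimation errors
\begin{gather*}
e_n(t)=\sup_{x\in\mathcal X_t}|\hat\mu(t\mid x)-\mu(t\mid x)|,\qquad
g_n(t)=\sup_{x\in\mathcal X_t}|\hat G(t\mid x)-G(t\mid x)|,\\
\delta_n=\sup_{t\leq\tau}\,\sup_{x\in\mathcal X_t}
|\hat G(t-\mid x)-G(t-\mid x)|.
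\end{gather*}

\begin{proposition}\label{p:2}
Let $\mu\in\mathcal M$. Suppose that Assumption~\ref{a:2} holds and that
$\delta_n\toP0$.
\begin{enumerate}
\item[(a)] At every $t$ such that $e_n(t)\toP0$, we have
$\hMSE(t,\hat\mu)\toP\MSE(t,\mu)$.
\item[(b)] If $\sup_{t\leq\tau}e_n(t)\toP0$ and almost every path
$t\mapsto\mu(t\mid X(t))$ has one-sided limits everywhere on $[0,\tau]$, then
\begin{equation}\label{eq:main}
\sup_{t\leq\tau}\big|\hMSE(t,\hat\mu)-\MSE(t,\mu)\big|\toP0.
\end{equation}
\end{enumerate}
\end{proposition}

Proposition~2 of~\cite{bouaziz} asserts~\eqref{eq:main} when $e_n(t)\toP0$ and
$g_n(t)\toP0$ for each $t$, with no condition on the paths. In that form it is
false, as Section~\ref{sec:ex} shows. The proof in~\cite{bouaziz} already takes
the consistency of $\hat G$ in the sense $\delta_n\toP0$, when it bounds its
term $D_{1,2}$, and what it reaches is the fixed-time statement~(a). Part~(b)
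is the uniform conclusion announced there. Its path condition allows jumps and
does not ask for monotonicity. It holds for every prediction that is piecewise
continuous or of bounded variation in time.

The next result is a complement. It shows that the fixed-time hypotheses
of~\cite{bouaziz} do give~\eqref{eq:main} in the usual monotone situations.

\begin{proposition}\label{p:3}
Either or both of the following changes can be made in
Proposition~\ref{p:2}.
\begin{enumerate}
\item[(a)] Suppose that $m$ and the $\hat m_i$ are non-decreasing and that $m$
is continuous in probability. Then $\sup_te_n(t)\toP0$ can be replaced by
$e_n(t)\toP0$ for each $t$.
\item[(b)] Suppose that $\mathcal X_t=\mathcal X$ for all $t$. Suppose also
that, for $x\in\mathcal X$, the functions $G(\cdot\mid x)$ and
$\hat G(\cdot\mid x)$ are non-decreasing and right-continuous, with
$G(\tau\mid x)\leq1-c$. Then $\delta_n\toP0$ can be replaced by $g_n(t)\toP0$
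for each $t$.
\end{enumerate}
\end{proposition}

The three propositions are proved in Sections~\ref{pf:1}, \ref{pf:2}
and~\ref{pf:3}.

\section{Relation to the Brier score}\label{sec:brier}

The proof of Proposition~\ref{p:1} also gives the comparison with the Brier
score in~\cite[Proposition~3]{bouaziz}, with no further calculation (see
Section~\ref{pf:4}).

\begin{proposition}\label{p:4}
Let $N^*(t)=I(T^*\leq t)$, with $T^*$ and $C$ independent given $X$, and let
$\pi=1-\mu$. Under Assumption~\ref{a:2},
\[
\MSE(t,\mu)=\E\big[(I(T^*>t)-\pi(t\mid X(t)))^2\big]+B(t),\qquad
B(t)=\E\big[(Z(t)-N^*(t))^2\big].
\]
\end{proposition}
The first term is the Brier score of $\pi$. The second is non-negative and does
not involve $\pi$.

\section{Counterexamples}\label{sec:ex}

Take $\tau=1$, $C=1$, $T^*=\infty$ and $N^*(t)=I(U\leq t)$, with $U$ uniform on
$(0,1)$. Then $K=1$ and $Z=N=N^*$ on $[0,1]$. Each scenario below satisfies all
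the printed hypotheses of~\cite[Proposition~2]{bouaziz}, and all but one of the
hypotheses of Proposition~\ref{p:2}(b). In each of them~\eqref{eq:main} fails.

\subsection{A scenario where $\hat\mu$ converges only at fixed times}

Let $\hat G=G$, $\hat\mu(t)=t^n$ and $\mu(t)=I(t=1)$. At $t_n=2^{-1/n}$ every
residual equals $\pm1/2$. Hence $\hMSE(t_n,\hat\mu)=1/4$, whereas
$\MSE(t_n,\mu)=t_n\to1$.

\subsection{A scenario where $\hat G$ converges only at fixed times}

Let $\hat\mu=\mu=0$, and let $\hat G$ put mass $1-1/n$ at $1-n^{-1/2}$ and mass
$1/n$ at $1$. For each $t$, $\hat G(t)=G(t)$ when $n$ is large. With
probability tending to one, some $U_i$ exceeds $1-n^{-1/2}$. Then
$\hat Z_i(1)=n$ and $\hMSE(1,\hat\mu)\geq n$, whereas $\MSE(1,\mu)=1$.

\subsection{A scenario without one-sided limits}

Let $X$ be a baseline covariate, uniform on $[0,1]$ and independent of $U$. For
$k\geq1$, let $\mu(1/k\mid x)$ be the $k$th binary digit of $x$, and set
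$\mu=0$ at all other times. Take $\hat\mu=\mu$ and $\hat G=G$. Then
$\MSE(1/k,\mu)=1/2$ for all $k$. For fixed $n$, the second Borel--Cantelli
lemma almost surely provides a $k$ with $1/k<\min_iU_i$ such that the $k$th
digits of $X_1,\ldots,X_n$ all vanish. For this $k$, $\hMSE(1/k,\hat\mu)=0$.
The supremum in~\eqref{eq:main} is therefore at least $1/2$ for every $n$.

\section{Conclusion}

The criterion of~\cite{bouaziz} is an ordinary least squares criterion for the
response $Z(t)$. Its decomposition is Pythagoras' identity. Its consistency
comes from the triangle inequality and the law of large numbers. The dependence
between successive events never has to be described, and the terminal event
needs no separate treatment. Uniformity in time does require more than the
printed hypotheses, and Propositions~\ref{p:2}(b) and~\ref{p:3} give mild
conditions that secure it.

\section{Appendix: proofs of the decomposition and of the convergence}

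\subsection{Proof of Proposition~\ref{p:1}}\label{pf:1}

Since $K\geq c$ on $[0,\tau]$, the variable $Z(t)\leq N(\tau)/c$ is square
integrable. By Assumption~\ref{a:1}, $\PP[C\geq u\mid T^*,X]=K(u)$. The measure
$\Lambda$ is determined by $(T^*,X)$, and it is finite because
$c\,\E[\Lambda(\tau)]\leq\E[I(C\geq\tau)N^*(\tau)]\leq\E[N(\tau)]$. Condition
first on $(T^*,C,X)$, then integrate out $C$ by Tonelli's theorem:
\begin{equation}\label{eq:unb}
\E[Z(t)\mid T^*,X]
=\E\Big[\int_0^t\frac{I(C\geq u)}{K(u)}\,d\Lambda(u)\Bigm|T^*,X\Big]
=\Lambda(t)=\E[N^*(t)\mid T^*,X].
\end{equation}
Hence $\E[Z(t)\mid X(u):u\leq t]=\mu^*(t)$. Thus $Z(t)-\mu^*(t)$ is orthogonal
in $L^2$ to $\mu^*(t)-m(t)$, which is a function of the covariates up to time
$t$. Pythagoras' identity gives the result.\eop

\subsection{Proof of Proposition~\ref{p:2}}\label{pf:2}

For a quantity $V$ defined for each individual, write
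$\overline V=n^{-1}\sum_iV_i$ and $\|V\|_n=(n^{-1}\sum_iV_i^2)^{1/2}$. Let
$L(t)=(Z(t)-m(t))^2$, so that $\E[L(t)]=\MSE(t,\mu)$. For all $t$ we have
$L(t)\leq F^2$, where $F=N(\tau)/c+\sup|\mu|$ is square integrable.

\paragraph{Removing the estimators.}
We have $\hMSE(t,\hat\mu)=\|\hat Z(t)-\hat m(t)\|_n^2$ and
$\overline L(t)=\|Z(t)-m(t)\|_n^2$. By the triangle inequality, the two norms
differ by at most
\[
r_n(t)=\|\hat Z(t)-Z(t)\|_n+\|\hat m(t)-m(t)\|_n,
\]
and therefore
\begin{equation}\label{eq:key}
\big|\hMSE(t,\hat\mu)-\overline L(t)\big|\leq r_n(t)\big(2\|F\|_n+r_n(t)\big).
\end{equation}
With probability tending to one, $\delta_n\leq c/2$. In that case
$\hat K_i\geq c/2$ and $|1/\hat K_i-1/K_i|\leq2\delta_n/c^2$ on $[0,\tau]$, so
\[
r_n(t)\leq2c^{-2}\delta_n\|N(\tau)\|_n+e_n(t).
\]
By the law of large numbers, $\|N(\tau)\|_n$ and $\|F\|_n$ have finite limits
and $\overline L(t)\to\E[L(t)]$. This proves~(a). Under the hypotheses of~(b),
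the right side of~\eqref{eq:key} tends to zero in probability uniformly in $t$.
It only remains to show that $\overline L\to\E[L]$ uniformly.

\paragraph{Uniformity in time.}
Fix $\varepsilon>0$. For an interval $J$, let $w(J)$ be the supremum of
$|L(s)-L(s')|$ over $s,s'\in J\cap[0,\tau]$, taken as $0$ if this set is empty.
Then $w(J)\leq F^2$. As $Z$ is monotone, $L$ has one-sided limits. By dominated
convergence, each $t$ therefore has an $h>0$ such that
$\E[w(J)]\leq\varepsilon$ for the three intervals $J=(t-h,t)$, $\{t\}$ and
$(t,t+h)$. Their union is a neighbourhood of $t$. By compactness, finitely many
such intervals $J_1,\ldots,J_k$, each meeting $[0,\tau]$, cover $[0,\tau]$.
Choosing $t_j\in J_j\cap[0,\tau]$, we obtain
\[
\sup_{t\leq\tau}\big|\overline L(t)-\E[L(t)]\big|\leq
\max_{j\leq k}\Big\{\big|\overline L(t_j)-\E[L(t_j)]\big|
+\overline{w}(J_j)+\E[w(J_j)]\Big\}.
\]
By the law of large numbers, the right side converges almost surely to a limit
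no larger than $2\varepsilon$. Since $\varepsilon$ is arbitrary, (b)
follows.\eop

\subsection{Proof of Proposition~\ref{p:3}}\label{pf:3}

The consistency hypotheses were used only to control the two terms of $r_n(t)$.
We show that each term still tends to zero in probability, uniformly in $t$.
Fix $k$ and let $s_j=j\tau/k$ for $0\leq j\leq k$. If $f$ and $\hat f$ are
non-decreasing and $t\in[s_{j-1},s_j]$, then
\begin{equation}\label{eq:grid}
|\hat f(t)-f(t)|\leq\max_l|\hat f(s_l)-f(s_l)|+f(s_j)-f(s_{j-1}).
\end{equation}
The same bound holds for $|\hat f(t-)-f(t-)|$ when $t\in(s_{j-1},s_j]$.

(a) By~\eqref{eq:grid},
\[
\sup_t\|\hat m(t)-m(t)\|_n\leq\max_je_n(s_j)+\max_j\|m(s_j)-m(s_{j-1})\|_n
\toP\max_j\E\big[(m(s_j)-m(s_{j-1}))^2\big]^{1/2}.
\]
The process $m$ is bounded and continuous in probability, hence uniformly
continuous from $[0,\tau]$ to $L^2$. The limit is thus arbitrarily small for
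large $k$.

(b) Let $\gamma_n=\max_jg_n(s_j)$, so that $\gamma_n\toP0$, and put
\[
R_k=\sum_{j=1}^k\int_{(s_{j-1},s_j]}
\big\{G(s_j\mid X(u))-G(s_{j-1}\mid X(u))\big\}\,dN(u)\leq N(\tau).
\]
If $\gamma_n\leq c/2$, then $\hat K_i(u)\geq1-\hat G(\tau\mid X_i(u))\geq c/2$.
Applying~\eqref{eq:grid} to $G(\cdot\mid x)$ and $\hat G(\cdot\mid x)$ gives
\[
\sup_t\|\hat Z(t)-Z(t)\|_n\leq2c^{-2}\big(\gamma_n\|N(\tau)\|_n+\|R_k\|_n\big)
\toP2c^{-2}\,\E[R_k^2]^{1/2}.
\]
As $k\to\infty$, the integrand of $R_k$ tends to
$G(u\mid X(u))-G(u-\mid X(u))=\PP[C=u\mid X]$. This vanishes outside a
countable set determined by $X$. Because $\E[dN^*(u)\mid X]$ is absolutely
continuous, almost surely none of the finitely many observed events falls in
that set. So $R_k\to0$ almost surely, and $\E[R_k^2]\to0$ by dominated
convergence.\eop

\subsection{Proof of Proposition~\ref{p:4}}\label{pf:4}

Here $N^*$ is a function of $T^*$, so Assumption~\ref{a:1} holds with
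$\Lambda=N^*$, and~\eqref{eq:unb} reads $\E[Z(t)\mid T^*,X]=N^*(t)$. Hence
$Z(t)-N^*(t)$ is orthogonal to $N^*(t)-m(t)=\pi(t\mid X(t))-I(T^*>t)$.
Pythagoras' identity again gives the result.\eop

\end{document}
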